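# An Interior Trust Region Algorithm of Order Greater Than Two for Smooth Minimization with Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an interior trust region algorithm for linearly constrained minimization which, near a regular solution, evaluates the objective, its gradient and its Hessian at one point per iteration. If the objective is twice continuously differentiable and has a compact level set, all limit points satisfy the second order necessary conditions. Suppose that a limit point satisfies the second order sufficient condition and lies in the relative interior of a face of dimension $d$. Then the iterates converge to it, Q-quadratically if the Hessian is locally Lipschitz. If the third derivative, which is never evaluated, is locally Lipschitz, the convergence is Q-superquadratic, and its R-order is at least the root $\rho_d>2$ of $\rho^d(\rho-2)=1$. For this class of objectives, no deterministic method using the same information can guarantee an order above $\rho_{d-1}$ when $d\ge2$, or above $\rho_1$ when $d=1$. The best guaranteed order is therefore $2+\Theta(2^{-d})$, and this last estimate also holds for infinitely differentiable objectives.

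*Key words:* Linear constraints, Trust region algorithms, Interior algorithms, Methods with memory, Order of convergence, Lower bounds.

## 1. Introduction

We study the problem

$$\min f(x)\quad\text{subject to}\quad x\in\mathcal P=\{x\in\mathbb R^n: Ax=b,\ x\ge0\},\tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ is twice continuously differentiable. A feasible point $x>0$ is called interior. We assume that an interior point $x^0$ is given and that its level set is compact.

Liu [12] analyzed an interior trust region algorithm for (1.1), called IPTR, under the further assumptions of primal nondegeneracy and strict complementarity. His main result is that all limit points are Karush–Kuhn–Tucker (KKT) points, that one of them satisfies the second order necessary conditions, and that convergence to a strong local minimizer is 2-step quadratic when the Hessian is locally Lipschitz.

We ask how far this rate can be raised without using more information about $f$. By an *evaluation* we mean the computation of $(f,\nabla f,\nabla^2f)$ at one point. Fix $\alpha\in(0,1]$, and for $d\ge0$ let $\rho_d>2$ be the root of

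$$\rho^d(\rho-2)=\alpha.\tag{1.2}$$

The main case is $\alpha=1$, where $\rho_0=3$, $\rho_1=1+\sqrt2$, $\rho_2\approx2.206$ and $\rho_3\approx2.107$. We construct an interior trust region algorithm with memory, IMTR, and prove the following.

(a) Every limit point satisfies the second order necessary conditions. No nondegeneracy is assumed (Theorem 3.2).

(b) If a limit point $x^*$ satisfies the second order sufficient condition, with or without strict complementarity, then $x^k\to x^*$ and every late iteration makes exactly one evaluation. The rate is Q-quadratic if $\nabla^2f$ is Lipschitz near $x^*$ (Theorem 4.2).

(c) If, in addition, $\nabla^3f$ is $\alpha$-Hölder near $x^*$, the rate is Q-superquadratic and the R-order is at least $\rho_d$. Here $d$ is the dimension of the smallest face containing $x^*$ (Theorems 4.4 and 4.6).

(d) For $d\ge1$, no deterministic method can guarantee an R-order per evaluation above $\rho_{\max(1,d-1)}$ under the hypotheses of (c). For $d\ge3$, none can guarantee more than $2+3/(2^{d-2}-1)$ even on $C^\infty$ objectives (Theorem 5.1).

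Statements (a) and (b) recover the three conclusions above, for a different algorithm and under weaker assumptions. They are of a known type. Interior Newton methods with quadratic convergence are given in [4], and for simple bounds without strict complementarity in [9] and [10]. See [2] for Newton methods under the sufficient condition used here, [7] for second order limit points, and [8] and [16] for global complexity bounds. We identify the active constraints by the technique of [6]. The local orders proved in these works do not exceed two.

The contribution of this paper is (c) and (d), for which we know no earlier counterpart in general dimension. Orders above two are classical when more information is used. Third derivatives give order three [5], [18]. Werner's method [20] has order $1+\sqrt2$, but it takes the gradient and the Hessian at different points, and so makes two evaluations per iteration in our sense.

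In one variable, remembering earlier evaluations raises the order [18], and the limit of this gain for root-finding is known [3]. In several variables, the position of the remembered points is an obstacle. Woźniakowski [21] showed that memory does not raise the order of a stationary iteration when these points may be placed arbitrarily. The classical order of the multivariate secant method, the root of $\rho^d(\rho-1)=1$, is proved under a general position assumption [14]. We make no such assumption and take no extra steps to enforce one. Lemma 4.5 shows that when a step is nearly dependent on earlier steps, the immediate gain in accuracy pays for the information that the step fails to supply.

Our step is Chebyshev's step with an estimated third derivative. Tensor models built from past iterates appear in [15]. The closest work is that of Welzel and Hauser [19], who estimate third derivatives from Hessian differences by secant updates and study the convergence of the estimates. We use weighted least squares instead. Related estimators for quasi-Newton methods go back to [17], and the use of determinants to analyze least squares is familiar from [11]. The lower bound uses the resisting oracle technique [13]. The second order lower bounds of [1] let the dimension grow with the number of evaluations, whereas here it is fixed.

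Section 2 defines the algorithm. Sections 3 and 4 treat global and local convergence, Section 5 proves the lower bound, and Section 6 contains concluding remarks.

Superscripts on vectors and matrices count iterations. The norm $\|\cdot\|$ is Euclidean or spectral, and $X=\operatorname{diag}(x)$. The letter $K$ denotes positive constants that are independent of $k$ and may change from line to line. A sequence has *R-order at least* $\rho$ if $\|x^k-x^*\|\le K\gamma^{\rho^k}$ for some $\gamma\in(0,1)$. It converges *Q-superquadratically* if $\|x^{k+1}-x^*\|=o(\|x^k-x^*\|^2)$.

## 2. The Algorithm IMTR

For $x\in\mathcal P$, let

$$\mathcal A(x)=\{i:x_i=0\},\qquad \mathcal N(x)=\{p:Ap=0,\ p_{\mathcal A(x)}=0\}.$$

The dimension of $\mathcal N(x)$ is that of the smallest face containing $x$. By linear programming duality, $x^*\in\mathcal P$ is a KKT point if and only if

$$\nabla f(x^*)^T(x-x^*)\ge0\quad\text{for all }x\in\mathcal P.\tag{2.1}$$

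As in [12], the second order necessary conditions are (2.1) and

$$p^T\nabla^2f(x^*)p\ge0\quad\text{for all }p\in\mathcal N(x^*).\tag{2.2}$$

The second order sufficient condition is (2.1) together with

$$p^T\nabla^2f(x^*)p>0\quad\text{whenever } p\ne0,\ Ap=0,\ p_{\mathcal A(x^*)}\ge0,\ \nabla f(x^*)^Tp=0.\tag{2.3}$$

Under strict complementarity, the cone in (2.3) is $\mathcal N(x^*)$. Thus every strong local minimizer in the sense of [12] satisfies (2.3).

### 2.1. Trust Region Subproblem and Projected Gradient

At an interior point $x$, write $g=\nabla f(x)$, $H=\nabla^2f(x)$ and $\psi(s)=g^Ts+\frac12s^THs$. Let $\Delta(x)=\operatorname{Proj}_{\mathcal P}(x-g)-x$, and put

$$\pi(x)=\|\Delta(x)\|,\qquad \nu(x)=-\min\{s^THs:As=0,\ \|X^{-1}s\|\le1\},\qquad \chi(x)=\pi(x)+\nu(x).$$

The function $\pi$ is defined and locally Lipschitz on all of $\mathcal P$, and it vanishes exactly at KKT points. Also $g^T\Delta(x)\le-\pi(x)^2$ and $\nu(x)\ge0$. An interior point satisfies (2.1)–(2.2) exactly when $\chi(x)=0$.

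Global convergence is secured by the following procedure.

**Procedure TR.** For $\delta=\frac12,\frac14,\dots$:

a) Minimize $\psi$ over $\{s:As=0,\ \|X^{-1}s\|\le\delta\}$ and over $\{t\Delta(x):0\le t\le\delta\}$. Of the two minimizers, let $s$ be one with the smaller value of $\psi$.

b) If $f(x+s)-f(x)\le\frac12\psi(s)$, return $x+s$.

Both candidates satisfy $As=0$ and $x+s\ge x/2$, so they give interior points.

### 2.2. Estimating the Third Derivative

For the completed iterations $j<k$, define

$$s^j=x^{j+1}-x^j,\qquad Y^j=H^{j+1}-H^j,\qquad \omega_j=(j+1)\|s^j\|^{1+\alpha}.$$

The matrix $Y^j$ approximates the derivative of the Hessian along $s^j$. To treat another vector $v$, we express it approximately through the earlier steps by solving

$$|v|_k^2:=\min_{c}\Big\{\Big\|v-\sum_{j<k}c_js^j\Big\|^2+\sum_{j<k}\omega_j^2c_j^2\Big\}.\tag{2.4}$$

With the minimizing coefficients, we set

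$$T^k[v]=\sum_{j<k}c_jY^j.\tag{2.5}$$

The normal equations give

$$|v|_k^2=v^T(M^k)^{-1}v,\qquad c_j=\frac{(s^j)^T(M^k)^{-1}v}{\omega_j^2},\qquad M^k=I+\sum_{j<k}\frac{s^j(s^j)^T}{\omega_j^2}.\tag{2.6}$$

In particular, $|\cdot|_k$ is a norm and $|v|_k\le\|v\|$. It suffices to accumulate $M^k$ and the array $\sum_{j<k}\omega_j^{-2}\,Y^j\otimes s^j$. Hence (2.5) needs $O(n^3)$ storage and $O(n^3)$ operations per iteration.

### 2.3. The Trial Point and Feasibility

Let $\chi_k=\chi(x^k)>0$ and $\mathcal I=\{i:x_i^k\le\sqrt{\chi_k}\}$. Let the columns of $Z$ be an orthonormal basis of $\{p:Ap=0,\ p_{\mathcal I}=0\}$. Suppose that $Z^TH^kZ$ is positive definite and that the constraints in

$$p^k=\operatorname{argmin}\{\psi(p):Ap=0,\ p_{\mathcal I}=-x^k_{\mathcal I}\}\tag{2.7}$$

are consistent. Put $B^k=Z(Z^TH^kZ)^{-1}Z^T$. If $Z$ has no columns, the definiteness condition is void and $B^k=0$.

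Let $L_k=1+\max_{j<k}\|Y^j\|/\|s^j\|$, with $L_0=1$, and define

$$q^k=\begin{cases}T^k[p^k]p^k&\text{if }\|T^k[p^k]p^k\|\le\min(\|p^k\|^{3/2},\,L_k\|p^k\|^2),\\ 0&\text{otherwise.}\end{cases}\tag{2.8}$$

The corrected Newton point is $y^k=x^k+p^k-\frac12B^kq^k$. If $y^k\ge0$, the *trial point* is the interior point

$$x_+^k=(1-\theta_k)y^k+\theta_kx^k,\qquad \theta_k=\min(\tfrac12,\chi_k^4).\tag{2.9}$$

If positive definiteness, consistency or $y^k\ge0$ fails, there is no trial point.

### 2.4. The Algorithm

**Algorithm IMTR.** Let an interior point $x^0$ and $\alpha\in(0,1]$ be given. For $k=0,1,2,\dots$:

1) If $\chi_k=0$, stop.

2) If the trial point exists and $f(x_+^k)\le f(x^k)-\chi_k^3$, set $x^{k+1}=x_+^k$.

3) Otherwise, obtain $x^{k+1}$ from Procedure TR.

The algorithm needs neither $d$ nor any Lipschitz constant.

## 3. Convergence Properties of Algorithm IMTR

Our standing assumption is:

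**(A1)** $f$ is twice continuously differentiable and $\mathcal L=\{x\in\mathcal P:f(x)\le f(x^0)\}$ is compact.

**Lemma 3.1.** *For each $\epsilon>0$ there is $c>0$ such that, at every interior $x\in\mathcal L$ with $\chi(x)\ge\epsilon$, Procedure TR terminates and reduces $f$ by at least $c$.*

*Proof.* Let $K\ge2$ bound $\|x\|$, $\|H\|$ and $\pi$ on $\mathcal L$. Both candidate steps have norm at most $K\delta$. For $\delta\le1/K$,

$$\psi(\delta\Delta(x))\le-\delta\pi^2+\tfrac12K\delta^2\pi^2\le-\tfrac12\delta^2\pi^2.$$

If $u$ attains the minimum that defines $\nu$, one of $\pm\delta u$ has model value at most $-\frac12\delta^2\nu$. Therefore $\psi(s)\le-c_1\delta^2$, where $c_1=\frac12\min(\epsilon^2/4,\epsilon/2)$.

The Hessian is uniformly continuous on bounded sets. So there is a power $\delta_1\le1/K$ of $\frac12$, independent of $x$, such that for $\delta=\delta_1$,

$$|f(x+s)-f(x)-\psi(s)|\le\tfrac12c_1\delta_1^2.$$

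The procedure thus returns at some $\delta\ge\delta_1$. The minimal model value is nonincreasing in $\delta$, so the reduction is at least $\frac12c_1\delta_1^2$. ∎

If the algorithm stops, its last point satisfies (2.1)–(2.2). From now on we suppose that it does not stop. Then $f(x^k)$ decreases strictly, so all $s^k\ne0$ and the quantities of Section 2 are well defined.

**Theorem 3.2.** *Under (A1), every limit point of $\{x^k\}$ satisfies (2.1) and (2.2).*

*Proof.* An iteration with $\chi_k\ge\epsilon$ reduces $f$ by at least $\min(c,\epsilon^3)$. Since $f$ is bounded on $\mathcal L$, we get $\chi_k\to0$.

Let $x^k\to x^*$ along a subsequence. Then $\pi(x^*)=0$, which is (2.1). For $p\in\mathcal N(x^*)$, the vectors $(X^k)^{-1}p$ are bounded along the subsequence, and

$$p^TH^kp\ge-\nu(x^k)\|(X^k)^{-1}p\|^2.$$

Passing to the limit gives (2.2). ∎

## 4. Superquadratic Convergence of Algorithm IMTR

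Throughout this section we assume (A1) and:

**(A2)** A limit point $x^*$ of $\{x^k\}$ satisfies (2.3).

Write $g^*=\nabla f(x^*)$, $H^*=\nabla^2f(x^*)$, $\mathcal A=\mathcal A(x^*)$ and $\mathcal N=\mathcal N(x^*)$. Let $d=\dim\mathcal N$, and let the columns of $Z$ be an orthonormal basis of $\mathcal N$. Put $e^k=x^k-x^*$ and $r_k=\|e^k\|$. We have $r_k>0$ because $f(x^k)>f(x^*)$.

By (2.1), $Z^Tg^*=0$. Hence $Z^TH^*Z$ is positive definite by (2.3). On the null space of $A$, the map $v\mapsto v_{\mathcal A}$ has kernel $\mathcal N$. Thus $v_\perp:=v-ZZ^Tv$ satisfies

$$\|v_\perp\|\le K\|v_{\mathcal A}\|\quad\text{whenever }Av=0.\tag{4.1}$$

We begin with a standard growth estimate and error bound.

**Lemma 4.1.** *For all interior $x$ near $x^*$, with $r=\|x-x^*\|$,*

$$f(x)-f(x^*)\ge r^2/K,\qquad r/K\le\chi(x)\le Kr.$$

*Proof.* Fix $t\in\{\frac12,1\}$. We claim that, for some $c>0$,

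$$(g^*)^Te+t\,e^TH^*e\ge c\|e\|^2\quad\text{for all small }e\text{ with }x^*+e\in\mathcal P.$$

Otherwise there are such vectors $e_l\to0$ violating the inequality with $c=1/l$, and we may assume $e_l/\|e_l\|\to p$. Since $(g^*)^Te_l\ge0$, we get $p^TH^*p\le0$ and $(g^*)^Te_l=O(\|e_l\|^2)$. So $(g^*)^Tp=0$. Also $Ap=0$ and $p_{\mathcal A}\ge0$, which contradicts (2.3).

Taylor's theorem now gives, for feasible $y$ near $x^*$,

$$f(y)-f(x^*)\ge\tfrac c2\|y-x^*\|^2,\qquad \nabla f(y)^T(y-x^*)\ge\tfrac c2\|y-x^*\|^2.$$

Take $y=x+\Delta(x)$. The projection inequality yields $\nabla f(x)^T(y-x^*)\le\pi(x)\|y-x^*\|$. Since $\|\nabla f(y)-\nabla f(x)\|\le K\pi(x)$, it follows that $\|y-x^*\|\le K\pi(x)$. Hence $r\le K\pi(x)\le K\chi(x)$.

In the other direction, $\pi(x)\le Kr$ by Lipschitz continuity. If $As=0$ and $\|X^{-1}s\|\le1$, then $\|s\|\le K$ and $\|s_{\mathcal A}\|\le r$. So $\|s_\perp\|\le Kr$ by (4.1). As $\nabla^2f(x)$ is positive definite on $\mathcal N$, we obtain $s^T\nabla^2f(x)s\ge-Kr$. Thus $\nu(x)\le Kr$. ∎

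**Theorem 4.2.** *Under (A1) and (A2), $x^k\to x^*$ Q-superlinearly. For all large $k$ we have $\mathcal I=\mathcal A$ and $x^{k+1}=x_+^k$, so that the iteration makes one evaluation. If $\nabla^2f$ is Lipschitz near $x^*$, then $\{L_k\}$ is bounded and $r_{k+1}\le Kr_k^2$.*

*Proof.* Consider any $k$ for which $r_k$ is small. By Lemma 4.1, $x_i^k\le r_k\le\sqrt{\chi_k}$ for $i\in\mathcal A$, while $x_i^k>\sqrt{\chi_k}$ for the other indices. So $\mathcal I=\mathcal A$. The vector $-e^k$ is feasible for (2.7), the matrix $Z^TH^kZ$ is positive definite, and $\|B^k\|\le K$.

We have $e^k+p^k\in\mathcal N$, $Z^T(g^k+H^kp^k)=0$ and $Z^Tg^*=0$. Therefore

$$e^k+p^k=B^k(g^*-g^k+H^ke^k),\qquad y^k-x^*=B^k\big(g^*-g^k+H^ke^k-\tfrac12q^k\big).\tag{4.2}$$

Since $g^*-g^k+H^ke^k=o(r_k)$ and $\|q^k\|\le\|p^k\|^{3/2}$, we get $y^k-x^*=o(r_k)$. This estimate is uniform in $k$ and in the earlier iterates. Also $y^k_{\mathcal A}=0$, so $y^k\ge0$ and the trial point exists. As $\theta_k\le Kr_k^4$,

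$$\|x_+^k-x^*\|\le\|y^k-x^*\|+Kr_k^5=o(r_k).\tag{4.3}$$

Moreover $(g^*)^T(x_+^k-x^*)=\theta_k(g^*)^Te^k=O(r_k^5)$, and hence $f(x_+^k)-f(x^*)=o(r_k^2)$. By Lemma 4.1, $f(x^k)-f(x^*)\ge r_k^2/K$ and $\chi_k^3\le Kr_k^3$. So the trial point is accepted.

Thus there is a ball about $x^*$ in which $x^{k+1}=x_+^k$ and $r_{k+1}\le r_k/2$. The sequence enters this ball, so it converges to $x^*$, superlinearly by (4.3).

If the Hessian is Lipschitz near $x^*$, the ratios $\|Y^j\|/\|s^j\|$ are bounded, and so is $L_k$. Then both $q^k$ and $g^*-g^k+H^ke^k$ are $O(r_k^2)$, and (4.2)–(4.3) give the quadratic rate. ∎

For the rest of the section we also assume:

**(A3)** $f$ is three times differentiable near $x^*$, and $\nabla^3f$ is $\alpha$-Hölder there.

Let $T^*[v]$ denote the derivative of $\nabla^2f$ at $x^*$ along $v$.

**Lemma 4.3.** *There is $K$ such that $\|T^k[v]-T^*[v]\|\le K|v|_k$ for all $k$ and all $v$.*

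*Proof.* For large $j$, the segment from $x^j$ to $x^{j+1}$ lies within distance $r_j\le2\|s^j\|$ of $x^*$. By (A3),

$$\|Y^j-T^*[s^j]\|\le K\|s^j\|^{1+\alpha}=K\omega_j/(j+1).\tag{4.4}$$

After enlarging $K$, this holds for every $j$. Let $c$ solve (2.4), and put $z=v-\sum c_js^j$. Then

$$T^k[v]-T^*[v]=\sum_{j<k}c_j\big(Y^j-T^*[s^j]\big)-T^*[z].$$

The norm of the right side is at most $K\big(\sum|c_j|\omega_j/(j+1)+\|z\|\big)$. Since $\sum(j+1)^{-2}<\infty$, the Cauchy–Schwarz inequality bounds this by $K|v|_k$. ∎

**Theorem 4.4.** *Under (A1)–(A3), for all large $k$,*

$$r_{k+1}\le Kr_k\big(|s^k|_k+r_k^{1+\alpha}\big).\tag{4.5}$$

*Moreover $|s^k|_k=o(r_k)$, so the convergence is Q-superquadratic.*

*Proof.* The matrices $(M^k)^{-1}$ are positive definite and nonincreasing, so they converge. Let $t_k=|s^k|_k/\|s^k\|\le1$. The Sherman–Morrison formula gives

$$\frac{t_k^4}{t_k^2+(k+1)^2\|s^k\|^{2\alpha}}=\frac{(s^k)^T\big[(M^k)^{-1}-(M^{k+1})^{-1}\big]s^k}{\|s^k\|^2}\longrightarrow0.$$

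The denominator on the left is bounded by Theorem 4.2. Hence $t_k\to0$.

By Theorem 4.2 and (4.2), both $p^k$ and $s^k$ equal $-e^k+O(r_k^2)$. Lemma 4.3 then gives

$$\|T^k[p^k]-T^*[p^k]\|\le K\big(|s^k|_k+r_k^2\big)=o(r_k).\tag{4.6}$$

Together with (4.4), this shows that

$$\frac{\|T^k[p^k]\|}{\|p^k\|}=\frac{\|Y^k\|}{\|s^k\|}+o(1)\le L_{k+1}-1+o(1).$$

The sequence $L_k$ is nondecreasing and bounded, so the right side is eventually below $L_k$. Also $L_k\|p^k\|^2\le\|p^k\|^{3/2}$ for large $k$. Thus the first case of (2.8) applies for all large $k$, and (4.6) yields

$$\|q^k-T^*[e^k]e^k\|\le Kr_k\big(|s^k|_k+r_k^2\big).$$

On the other hand, (A3) gives

$$g^*-g^k+H^ke^k=\int_0^1\big(H^k-\nabla^2f(x^*+te^k)\big)e^k\,dt=\tfrac12T^*[e^k]e^k+O(r_k^{2+\alpha}).$$

Substituting these two estimates in (4.2) and (4.3) proves (4.5). ∎

The next lemma turns (4.5) into an order of convergence. It assumes nothing about the directions of the vectors $v^k$.

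**Lemma 4.5.** *For $k\ge k_0$, let $R_k\in(0,1)$ and $v^k\in\mathbb R^d$ satisfy $R_{k+1}\le R_k/\sqrt2$ and $\|v^k\|\le2R_k$. Put*

$$\sigma_k=(k+1)R_k^{1+\alpha},\qquad W^k=I+\sum_{j=k_0}^{k-1}\frac{v^j(v^j)^T}{\sigma_j^2},\qquad \tau_k=\big((v^k)^T(W^k)^{-1}v^k\big)^{1/2}.$$

*If $R_{k+1}\le KR_k(\tau_k+\sigma_k)$ for all $k\ge k_0$, then $R_k\to0$ with R-order at least $\rho_d$.*

*Proof.* Write $\rho=\rho_d$ and $\ell_k=-\log R_k$. Let $b_{k,1}\ge\dots\ge b_{k,d}\ge0$ be half the logarithms of the eigenvalues of $W^k$, and put $b_{k,0}=\alpha\ell_k+2$.

Since $\det W^{k+1}=(1+\tau_k^2/\sigma_k^2)\det W^k$, the hypothesis implies

$$R_{k+1}\le K(k+1)R_k^{2+\alpha}\big(\det W^{k+1}/\det W^k\big)^{1/2}.$$

Taking logarithms, we get

$$\ell_{k+1}+\sum_{i=1}^db_{k+1,i}\ge(2+\alpha)\ell_k+\sum_{i=1}^db_{k,i}-K\log(k+2).\tag{4.7}$$

We also have

$$b_{k+1,i}\le b_{k,i-1}\qquad(1\le i\le d).\tag{4.8}$$

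For $i\ge2$, this is the interlacing of eigenvalues under a rank one update. For $i=1$, it follows from

$$\|W^{k+1}\|\le1+\sum_{j=k_0}^k\frac{4R_j^{-2\alpha}}{(j+1)^2}\le8R_k^{-2\alpha}.$$

Now consider the potential

$$\Psi_k=\ell_k+\sum_{i=1}^d\rho^{\,i-d-1}b_{k,i}.$$

Multiply (4.8) by $1-\rho^{\,i-d-1}>0$, sum over $i$, and subtract the result from (4.7). This gives

$$\Psi_{k+1}\ge(2+\alpha)\ell_k-(1-\rho^{-d})b_{k,0}+\sum_{i=1}^d\rho^{\,i-d}b_{k,i}-K\log(k+2).$$

The total coefficient of $\ell_k$ on the right is $2+\alpha\rho^{-d}$, which equals $\rho$ by (1.2). Therefore

$$\Psi_{k+1}\ge\rho\Psi_k-K\log(k+2).$$

Iterating from any $k_1\ge k_0$, we find for $k\ge k_1$ that

$$\rho^{k_1-k}\Psi_k\ge\Psi_{k_1}-K\sum_{j\ge0}\rho^{-j-1}\log(k_1+j+2)\ge\ell_{k_1}-K\log(k_1+2),$$

with $K$ independent of $k_1$. The right side is positive for large $k_1$, because $\ell_k$ grows at least linearly. So $\Psi_k\ge c\rho^k$ for some $c>0$ and all large $k$.

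Finally, $b_{k,i}\le b_{k-1,0}\le\ell_k+2$ for $i\ge1$, and the weights $\rho^{\,i-d-1}$ sum to at most one. Thus $\Psi_k\le2\ell_k+2$, and $\ell_k\ge\frac c2\rho^k-1$. ∎

**Theorem 4.6.** *Under (A1)–(A3), the iterates of Algorithm IMTR converge to $x^*$ with R-order at least $\rho_d$, where $d=\dim\mathcal N(x^*)$.*

*Proof.* Let $R_k=(r_k^2+\|x^k_{\mathcal A}\|)^{1/2}$ and $v^k=Z^Ts^k$. Choose $k_0$ so that for $k\ge k_0$ we have (4.5), $R_k<1$, $r_{k+1}\le r_k/2$ and $x^{k+1}_{\mathcal A}=\theta_kx^k_{\mathcal A}$. Then $R_{k+1}\le R_k/\sqrt2$ and $\|v^k\|\le\|s^k\|\le2R_k$. With the notation of Lemma 4.5, and using (4.1), we have for $j\ge k_0$

$$\omega_j\le4\sigma_j,\qquad \|s^j_\perp\|\le KR_j^2\le K\sigma_j/(j+1).\tag{4.9}$$

Apply the identity (2.4), (2.6) to $W^k$. It provides $z\in\mathbb R^d$ and numbers $c_j$, $k_0\le j<k$, such that

$$v^k=z+\sum c_jv^j,\qquad \|z\|^2+\sum\sigma_j^2c_j^2=\tau_k^2.$$

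Consequently,

$$s^k-\sum c_js^j=Zz+s^k_\perp-\sum c_js^j_\perp.$$

By (4.9) and the Cauchy–Schwarz inequality, this vector has norm at most $K(\tau_k+\sigma_k)$. Also $\sum\omega_j^2c_j^2\le16\tau_k^2$. Using these coefficients in (2.4), with $c_j=0$ for $j<k_0$, gives $|s^k|_k\le K(\tau_k+\sigma_k)$.

Hence (4.5) yields $r_{k+1}\le KR_k(\tau_k+\sigma_k)$. In addition,

$$\|x^{k+1}_{\mathcal A}\|^{1/2}\le\theta_k^{1/2}R_k\le KR_k^3\le KR_k\sigma_k.$$

So $R_{k+1}\le KR_k(\tau_k+\sigma_k)$, and Lemma 4.5 applies. Since $r_k\le R_k$, the theorem follows. ∎

By Theorem 4.2, the first $k$ iterations make $k+O(1)$ evaluations. Thus the order is also at least $\rho_d$ per evaluation.

## 5. A Limit on the Order of Any Method

A *deterministic method* is any rule that chooses the $k$th evaluation point $x^k$, and an estimate $\hat x^k$ of the solution, from $A$, $b$ and the evaluations at $x^0,\dots,x^{k-1}$. Its arithmetic and memory are unrestricted, and its points need not be feasible. A method that stops is regarded as repeating its last choices.

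**Theorem 5.1.** *Fix a deterministic method and a face of $\mathcal P$ of dimension $d\ge1$. Consider either of the following cases:*

*(i) $\rho>\rho_m$, where $m=\max(1,d-1)$;*

*(ii) $d\ge3$ and $\rho=2+3/(2^m-1)$, where $m=d-2$.*

*Then there are $\epsilon\in(0,1)$ and a convex function $f$ with the following properties. Its level sets in $\mathcal P$ are compact. Its unique minimizer $x^*$ over $\mathcal P$ lies in the relative interior of the face, and satisfies (2.3) and strict complementarity. Finally,*

$$\min\big(\|x^k-x^*\|,\|\hat x^k-x^*\|\big)\ge\tfrac12\epsilon^{\rho^k}\quad\text{for all }k\ge0.\tag{5.1}$$

*In case (i), $\nabla^3f$ is bounded and $\alpha$-Hölder. In case (ii), $f\in C^\infty$.*

*Proof.* Take $\bar x$ in the relative interior of the face, and let the columns of $Z$ be an orthonormal basis of $\mathcal N(\bar x)$. We look for $f$ in the form

$$f(x)=h\big(Z^T(x-\bar x)\big)+\sum_{i\in\mathcal A(\bar x)}x_i,\qquad \|\nabla^2h-I\|\le\tfrac1{10}\ \text{ on }\mathbb R^d.\tag{5.2}$$

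Such an $f$ is convex. Its level sets in $\mathcal P$ are compact, because $v\mapsto(Z^Tv,v_{\mathcal A(\bar x)})$ is injective on the null space of $A$. If the minimizer $z$ of $h$ is small enough, then $x^*=\bar x+Zz$ is feasible, has $\mathcal A(x^*)=\mathcal A(\bar x)$, and is the unique minimizer. The gradient at $x^*$ is the indicator vector of $\mathcal A(\bar x)$, so strict complementarity and (2.3) hold.

Write $\xi^k=Z^T(x^k-\bar x)$ and $\hat\xi^k=Z^T(\hat x^k-\bar x)$. Put $\epsilon_k=\epsilon^{\rho^k}$ for all integers $k$, and take $\epsilon$ so small that $\epsilon_{k+1}\le\epsilon_k/100$ for $k\ge-m-1$. Fix a $C^\infty$ function $\beta$ on $\mathbb R^d$ that equals one for $\|\xi\|\le\frac12$ and zero for $\|\xi\|\ge1$.

*The induction.* Start with $h_{-1}(\xi)=\frac12\|\xi\|^2$, whose minimizer is $z^{-1}=0$. Given $h_{k-1}$ with minimizer $z^{k-1}$, run the method on the corresponding function (5.2) until it has chosen $x^k$ and $\hat x^k$. We construct below a unit vector $w^k$ and a $C^\infty$ function $\varphi_k$ such that:

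- (P1) $\varphi_k$ and its first two derivatives vanish at $\xi^0,\dots,\xi^{k-1}$.
- (P2) $(w^k)^T\nabla\varphi_k(z^{k-1})=3\epsilon_k$ and $\|\nabla\varphi_k(z^{k-1})\|\le9\epsilon_k$.
- (P3) $\sum_{j\le k}\sup\|\nabla^2\varphi_j\|\le\frac1{10}$.

For $t\in\{-1,0,1\}$, let $z(t)$ minimize $h_{k-1}+t\varphi_k$. Then $z(t)-z^{k-1}=-t\bar H^{-1}\nabla\varphi_k(z^{k-1})$, where $\bar H$ is an average of Hessians of this function. By (P3), $\|\bar H^{-1}-I\|\le\frac19$. So (P2) gives

$$\|z(t)-z^{k-1}+t\nabla\varphi_k(z^{k-1})\|\le\epsilon_k.$$

It follows that $\|z(t)-z^{k-1}\|\le10\epsilon_k$, and that the three numbers $(w^k)^Tz(t)$ are at least $2\epsilon_k$ apart. One of them is therefore at distance at least $\epsilon_k$ from both $(w^k)^T\xi^k$ and $(w^k)^T\hat\xi^k$. With this $t$, set $h_k=h_{k-1}+t\varphi_k$ and $z^k=z(t)$. By (P1), the choices of the method up to index $k$ are unchanged.

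Define $\lambda_j(\xi)=(w^j)^T(\xi-\xi^j)$. Since $\sum_{l>j}10\epsilon_l\le\epsilon_j/2$, we have

$$|\lambda_j(z^j)|\ge\epsilon_j,\qquad |\lambda_j(z^k)|\ge\tfrac12\epsilon_j,\qquad \|z^k-\hat\xi^j\|\ge\tfrac12\epsilon_j\qquad(0\le j\le k).\tag{5.3}$$

Also $\|z^k\|\le11\epsilon$, which we take to be less than $\frac12$.

*Construction in case (i).* Let $\mathcal E_k$ be the affine hull of the points $\xi^j$ with $k-m<j\le k$ and $j\ge0$. Choose $w^k$ orthogonal to the direction spaces of both $\mathcal E_{k-1}$ and $\mathcal E_k$. For $m=1$ this is no restriction. For $m\ge2$ the directions involved are differences of at most $m+1=d$ points, so $w^k$ exists.

Let $r=\frac12\epsilon_{k-m-1}$, so that $r\ge\epsilon_{k-1}$. For $k\ge1$, the function $\lambda_{k-1}$ vanishes on $\mathcal E_{k-1}$. Hence (5.3) gives

$$D:=\min\big(r,\operatorname{dist}(z^{k-1},\mathcal E_{k-1})\big)\ge\epsilon_{k-1}.$$

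Let $u$ be the unit vector pointing to $z^{k-1}$ from its projection on $\mathcal E_{k-1}$. For $k=0$, take $D=r$ and any unit vector $u$. Put $a=z^{k-1}-Du$ and

$$\varphi_k(\xi)=c\,\beta\Big(\frac{\xi-z^{k-1}}r\Big)\big(u^T(\xi-a)\big)^2\,(w^k)^T(\xi-a),\qquad c=\frac{3\epsilon_k}{D^2\big(1+2(u^Tw^k)^2\big)}.$$

By (5.3), the points $\xi^j$ with $j\le k-m-1$ lie outside the open ball of radius $r$ about $z^{k-1}$. The other earlier points lie in $\mathcal E_{k-1}$. If $\mathcal E_{k-1}$ meets that ball, then $a\in\mathcal E_{k-1}$, and all three linear factors vanish on $\mathcal E_{k-1}$. This proves (P1). Property (P2) follows from

$$\nabla\varphi_k(z^{k-1})=cD^2\big(w^k+2(u^Tw^k)u\big).$$

Since $D\le r$, scaling gives $\sup\|\nabla^l\varphi_k\|\le Kcr^{3-l}$ for $0\le l\le4$, with $K$ depending only on $\beta$. Hence the derivatives of $\varphi_k$ of order at most three, and the $\alpha$-Hölder constant of $\nabla^3\varphi_k$, are bounded by

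$$Kcr^{-\alpha}\le K\epsilon_k\,\epsilon_{k-1}^{-2}\,\epsilon_{k-m-1}^{-\alpha}=K\epsilon^{\kappa\rho^{k-1}},\qquad \kappa=\rho-2-\alpha\rho^{-m}>0.\tag{5.4}$$

*Construction in case (ii).* Choose $w^k$ orthogonal to the vectors $\xi^j-z^{k-1}$ with $k-m\le j\le k$ and $j\ge0$. There are at most $d-1$ of them. Then $\lambda_k$ vanishes at $z^{k-1}$ and at these $\xi^j$. Omitting factors with negative index, put

$$Q_k=\lambda_{k-1}^2\prod_{i\ge1}\lambda_{k-1-im}^3,\qquad \varphi_k=3\epsilon_k\,\beta\,\lambda_k\,\frac{Q_k}{Q_k(z^{k-1})}.$$

The denominator is nonzero by (5.3). If $k-m\le j<k$, both $\lambda_k$ and $\lambda_{k-1}$ vanish at $\xi^j$. If $j<k-m$, then $\lambda_{k-1-im}$ vanishes at $\xi^j$ for the largest $i$ with $k-1-im\ge j$. In both cases three linear factors vanish, which proves (P1). Also $\nabla\varphi_k(z^{k-1})=3\epsilon_kw^k$, which proves (P2).

On the unit ball, each normalized factor $\lambda_j/\lambda_j(z^{k-1})$ and its gradient are bounded by $5/\epsilon_j$, by (5.3). Moreover $|\lambda_k|\le2$ there. There are at most $3k+1$ linear factors, so for every $l\ge0$,

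$$\sup\|\nabla^l\varphi_k\|\le K_l(3k+1)^l\,5^{3k+1}\,\epsilon^{\kappa\rho^{k-1}},\qquad \kappa=\rho-2-\frac3{\rho^m-1}>0.\tag{5.5}$$

Here $K_l$ depends only on $l$ and $\beta$.

*Passage to the limit.* The bounds (5.4) and (5.5) do not depend on the points chosen by the method. They are summable over $k$, and their sums tend to zero with $\epsilon$. So $\epsilon$ can be fixed in advance to ensure (P3) at every step.

The same bounds show that $h_k$ converges, together with the derivatives concerned, to a function $h$ that has the asserted smoothness and satisfies the Hessian bound in (5.2). Its minimizer is $z=\lim z^k$, and $\|z\|\le11\epsilon$. By (P1), the method applied to (5.2) produces exactly the points used in the construction. Letting $k\to\infty$ in (5.3) gives (5.1). ∎

**Corollary 5.2.** *Fix a face of dimension $d\ge1$. Consider the convex objectives with compact level sets in $\mathcal P$ whose minimizer satisfies (2.3) and lies in the relative interior of that face. Let $\rho^*$ be the supremum of the R-orders per evaluation that a deterministic method can guarantee within a given smoothness class.*

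*(i) If the class is that of locally $\alpha$-Hölder third derivatives, then $\rho_d\le\rho^*\le\rho_{\max(1,d-1)}$.*

*(ii) If the class is $C^\infty$ and $d\ge3$, then $2+\frac34\,2^{-d}\le\rho^*\le2+3/(2^{d-2}-1)$.*

*(iii) If the class is that of locally Lipschitz Hessians, then $\rho^*=2$.*

*Proof.* For these objectives the minimizer is the only KKT point. By Theorem 3.2, Algorithm IMTR either stops there or satisfies (A2). Part (i) now follows from Theorems 4.6 and 5.1(i).

From (1.2) we have $\rho_d-2\le\alpha2^{-d}$. Hence $\rho_d^d\le2^d\exp(d\,2^{-d-1})\le2^d\exp(1/4)$, and so $\rho_d-2\ge\frac34\alpha2^{-d}$. Taking $\alpha=1$ and using Theorem 5.1(ii) proves (ii).

For (iii), Theorem 4.2 gives $\rho^*\ge2$. The functions of Theorem 5.1(i) have Lipschitz Hessians for every $\alpha$, and $\rho_m\to2$ as $\alpha\to0$. ∎

## 6. Concluding Remarks

With only a Lipschitz Hessian, as assumed in [12], order two is the best that a deterministic method can guarantee on a face of positive dimension. With a Hölder third derivative, an interior trust region algorithm exceeds it using the same evaluations. The gain is governed by the dimension of the optimal face and not by the number of variables.

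For $d=1$ the order of IMTR is optimal in the Hölder class. For $d\ge2$ we have located the optimal order between $\rho_d$ and $\rho_{d-1}$, but we have not determined it exactly. The lower bound does not cover randomized methods.

Our results count evaluations and assume exact arithmetic. Each iteration requires a projection onto $\mathcal P$ and $O(n^3)$ storage, neither of which IPTR needs, and the matrices $M^k$ can become very ill conditioned. We have made no numerical tests.
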